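# Subset Advice Gains About √ε for MAX-3-SAT, and No More Under the Noisy 3-XOR Conjecture

Claude

*Autonomous unpublished manuscript*

## Abstract

In the subset advice model, an algorithm sees each coordinate of an optimal assignment independently with probability $\epsilon$. Attias, Gao and Reyzin showed that such advice raises the approximation ratio of MAX-3-SAT from $7/8$ to $7/8+\epsilon/8$. We determine how far this can be improved for small $\epsilon$, up to logarithmic factors and under an average-case assumption.

Assuming that planted 3-XOR with inverse-polynomial noise and slightly superlinearly many equations is hard (a form of sparse LPN), we prove that no polynomial-time algorithm achieves ratio $7/8+23\sqrt\epsilon$ for any sufficiently small constant $\epsilon$. Unconditionally, we give a randomized polynomial-time algorithm with ratio $7/8+\Omega(\sqrt\epsilon/\log^4(1/\epsilon))$ on all weighted instances. Thus the linear gain is not optimal, and under the assumption the correct exponent of $\epsilon$ is $1/2$. The algorithm is classical, but its analysis uses quantum information to prove a dimension-free generalization bound for a semidefinite program.

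## 1 Introduction

MAX-3-SAT is among the few optimization problems whose approximability is known exactly. The semidefinite programming (SDP) algorithm of Karloff and Zwick achieves ratio $7/8$ [KZ97, Zwi02], and Håstad proved that every larger ratio is NP-hard [Hås01]. This makes it a good test case for *learning-augmented algorithms* [MV22], which receive a prediction about the solution along with the input. Anything gained above $7/8$ is due to the prediction.

Attias, Gao and Reyzin [AGR25] studied predictions that reveal a random $\epsilon$ fraction of an optimal assignment. Their algorithm fixes the revealed variables and approximates the remaining formula, which gains $\epsilon/8$. One could hope for more, since revealed variables carry information about their neighbors. We ask how large the gain can be.

### 1.1 Problem Formulation

An instance of MAX-3-SAT is a set of clauses, each on one, two or three distinct variables, with positive weights $w_C$ that sum to $1$. In MAX-E3-SAT every clause has exactly three variables. Assignments are vectors $x\in\{\pm1\}^n$, with $+1$ meaning true. We write $\mathrm{val}(x)$ for the weight of the clauses that $x$ satisfies.

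**Definition 1.1 (Subset Advice [GMM25, CdG+24]).** Subset advice with parameter $\epsilon$ for an assignment $x^*$ is a pair $(S,(x_i^*)_{i\in S})$, where $S$ contains each index independently with probability $\epsilon$.

**Definition 1.2 (Ratio With Advice).** An algorithm has ratio $\alpha$ if, for every instance and every optimal assignment $x^*$, its output given advice for $x^*$ has expected value at least $\alpha\cdot\mathrm{val}(x^*)$. The expectation is over the advice and the algorithm's coins.

Throughout, $\epsilon$ is a constant independent of $n$.

### 1.2 Our Contributions

In Section 2, we achieve ratio $7/8+\Omega(\sqrt\epsilon/\log^4(1/\epsilon))$, with no assumption on degrees, weights or satisfiability. The algorithm rests on a pair of dual semidefinite programs. If their value is large, the primal solution can be rounded to a good assignment without advice. If it is small, the dual solution serves as a regularizer with which we learn most of $x^*$ from the advice.

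In Section 3, we show that ratio $7/8+23\sqrt\epsilon$ is impossible for small $\epsilon$, assuming the noisy 3-XOR conjecture (Conjecture 3.1). The hard instances are planted systems of about $n/(500\epsilon)$ parity equations. At this density the consequences of the advice do not percolate, and a reduction can simulate the advice without knowing the planted solution. A random system of the same density admits a gain of only $O(\sqrt\epsilon)$.

| | Achievable ratio | Unachievable ratio | Hardness assumption |
|---|---|---|---|
| No advice [KZ97, Zwi02, Hås01] | $7/8$ | any constant above $7/8$ | P ≠ NP |
| [AGR25] | $7/8+\epsilon/8$ | some constant below $1$ | Gap-ETH |
| [GMM25], via MAX-3-LIN | | $7/8+o(1)$ as $\epsilon\to0$ | ETH and linear-size PCPs |
| Theorems 2.1 and 3.2 | $7/8+\Omega\big(\sqrt\epsilon/\log^4\frac1\epsilon\big)$ | $7/8+23\sqrt\epsilon$ | noisy 3-XOR |

*Table 1: MAX-3-SAT with subset advice, for small $\epsilon$.*

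**Comparison to prior work.** To our knowledge, $\epsilon/8$ was the best known gain. The hardness theorem of [AGR25] excludes ratios close to $1$, but does not constrain the order of the gain. Ghoshal, Makarychev and Makarychev [GMM25] showed that MAX-3-LIN stays approximation resistant as $\epsilon\to0$, with no explicit rate. Both hardness results use worst-case assumptions, whereas ours uses an average-case one.

### 1.3 Related Work

**Learning-Augmented Algorithms.** Subset advice and the weaker *label advice*, a noisy copy of all of $x^*$, were introduced in [GMM25, CdG+24]. For MAX-CUT, Cohen-Addad et al. [CdG+24] use advice on high-degree instances and an advice-free algorithm on low-degree ones. Our dichotomy follows this idea, with an SDP value in place of the degree. Edge predictions are studied in [ACG+25], and streaming algorithms with predictions in [DPV+26].

**Beating the Random Assignment.** For 3-XOR of degree $d$, the achievable gain is of order $1/\sqrt d$ [Tre01, BMO+15]. Our rounding combines the random linearization of cubic forms due to Khot and Naor [KN08] with the truncation of Charikar and Wirth [CW04]. For 3-SAT we must also keep the quadratic part of the objective from cancelling the cubic gain.

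**Noisy XOR.** Hardness assumptions of this kind go back to Feige [Fei02] and Alekhnovich [Ale03]. Applebaum, Barak and Wigderson [ABW10] use a version with superlinearly many equations and inverse-polynomial noise.

**Quantum Arguments.** Nayak's bound on random access codes [Nay99] was applied to two-query locally decodable codes by Kerenidis and de Wolf [KdW04], and to learning by Aaronson [Aar07]. Our learning lemma adapts their method. We encode vectors as coherent states, as in quantum fingerprinting [AL14], which lets us replace a factor $\log n$ by a power of $\log(1/\epsilon)$.

## 2 Improving the Approximation Factor With Subset Advice

**Theorem 2.1 (MAX-3-SAT with subset advice).** *There is an absolute constant $c>0$ such that for every $\epsilon\in(0,1/2]$ there is a randomized polynomial-time algorithm with the following guarantee. Given a MAX-3-SAT instance and subset advice for any assignment $x^*$, it returns an assignment of expected value at least*
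$$\frac78\,\mathrm{val}(x^*)+\frac{c\sqrt\epsilon}{\ln^4(1/\epsilon)}.$$

Since $\mathrm{val}(x^*)\le1$, this gives the ratio in Table 1. Advice can be subsampled, so we may assume that $\epsilon$ is sufficiently small. Set
$$\Lambda=\ln(1/\epsilon),\qquad B=22\Lambda,\qquad \delta=c_0\sqrt\epsilon/\Lambda^2,\qquad \gamma=\delta/B^2 ,$$
where $c_0$ is a small absolute constant, fixed before $\epsilon$. A procedure *succeeds* if its expected value is at least $\frac78\mathrm{val}(x^*)+\Omega(\gamma)$. We run several procedures and keep the best output, so it is enough that one of them succeeds. As usual, we ignore the arbitrarily small errors of convex programming solvers.

**Fact 2.2 ([KZ97, Zwi02]).** *MAX-3-SAT has an SDP relaxation whose rounding satisfies each clause with probability at least $7/8$ times its relaxed value. For clauses of length one or two, the factor is at least $0.878$.*

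Weight the SDP objective by these factors. The resulting algorithm has expected value at least $\frac78\mathrm{val}(x)+0.003\,s(x)$ for every $x$, where $s(x)$ is the weight of the clauses of length at most two that $x$ satisfies.

### 2.1 Reducing to Nearly Satisfiable Parity Constraints

Until the last step of the proof, we consider MAX-E3-SAT. A clause whose literals have values $a,b,c\in\{\pm1\}$ has indicator
$$\tfrac78+\tfrac18\big[(a+b+c)-(ab+bc+ca)+abc\big].$$
Hence $\mathrm{val}=\frac78+\frac18F$, where $F=L+Q+T$ is multilinear with homogeneous parts of degrees one, two and three. Here $T(x)=\sum_Cw_Cs_C\prod_{i\in C}x_i$ for signs $s_C$.

Let $\mathcal E=\{X\succeq0: X_{ii}\le1\text{ for all }i\}$ and $X^*=x^*x^{*\top}$. We extend $Q$ linearly to symmetric matrices by $Q(yy^\top)=Q(y)$, so that $Q(I)=0$.

Let $d_i>0$ be the weight of the clauses containing variable $i$, so that $\sum_id_i=3$. Call $i$ *skewed* if one of its two literals occurs in clauses of total weight less than $d_i/4$. Let $D$ be the sum of $d_i$ over the skewed variables.

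We turn real vectors into assignments with the next lemma. Its proof, like those of Lemmas 2.5 and 2.7, is in Appendix A.

**Lemma 2.3 (Rounding).** *Let $u$ be a random vector whose coordinates are polynomials of degree at most two in independent Gaussians, with $\mathbb Eu_i^2\le4$. Clip $u/B$ to $[-1,1]^n$, and let $x$ have independent $\pm1$ coordinates with these means. Then $\mathbb EF(x)\ge\mathbb EF(u/B)-\epsilon$.*

The following is a version of the black-box argument of [AGR25] that tolerates errors.

**Lemma 2.4 (Using a prediction).** *Let $0\le a_i\le d_i$ and $a=\sum_ia_i$. Let $\hat x$ be a random assignment, and put $\mathrm{err}=\sum_ia_i\Pr[\hat x_i\ne x_i^*]$. From $\hat x$ and $(a_i)$ we can compute an assignment of expected value at least*
$$\tfrac78\mathrm{val}(x^*)+(a-D)/96-\mathrm{err}.$$
*In particular, we succeed if $D\le\delta$, $a\ge10\delta$ and $\mathrm{err}\le a/400$.*

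*Proof.* Fix each variable $i$ to $\hat x_i$ independently with probability $a_i/d_i$, and apply Fact 2.2 to the remaining formula. Let $x'$ be $x^*$ overwritten by the fixed values, and let $W$ be the weight satisfied by the fixed values alone. We obtain expected value at least $W+\frac78(\mathrm{val}(x')-W)$. Now $\mathbb E\,\mathrm{val}(x')\ge\mathrm{val}(x^*)-\mathrm{err}$. A fixed variable that is not skewed satisfies weight at least $d_i/4$, and each clause is counted at most three times. So $\mathbb EW\ge(a-D)/12$. ∎

**Lemma 2.5 (Easy cases).** *We can succeed without advice unless all of the following hold:*

- *(a) $D\le\delta$;*
- *(b) $Q(X)\le\delta$ for every $X\in\mathcal E$;*
- *(c) $Q(x^*)\ge-2\delta$ and $T(x^*)\ge1-3\delta$.*

From now on we assume (a)–(c). In particular, $x^*$ satisfies nearly all of the parity constraints $\prod_{i\in C}x_i=s_C$.

### 2.2 Learning the Assignment From Subset Advice

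A *link system* assigns to each variable $i$ a set $E_i$ of clauses containing $i$, independently of the advice. Let $a_i$ be the weight of $E_i$, and let $a=\sum_ia_i$. Define symmetric matrices $A_i$ and a linear map $V$ by
$$y^\top A_iy=\sum_{C\in E_i}w_Cs_C\prod_{j\in C\setminus\{i\}}y_j,\qquad V(X)=\sum_iA_iXA_i.$$
Then $|\langle A_i,X\rangle|\le a_i$ for $X\in\mathcal E$, and (c) gives
$$\sum_i\big(a_i-x_i^*\langle A_i,X^*\rangle\big)\le3\big(1-T(x^*)\big)\le9\delta.\tag{1}$$
So the sign of $\langle A_i,X^*\rangle$ predicts $x_i^*$ well. We will look for a matrix that does the same on $S$, and show that it also works outside $S$.

Let $t_j$ be the largest $a_i$ such that $i\ne j$ and some clause of $E_i$ contains $j$, or $0$ if there is none. Put $t=\sum_jt_j$. Finally, define
$$g(p)=\ln(1+p)+p\ln(1+1/p),\qquad J(h,t)=\int_0^tg(h/\theta)\,d\theta .$$
We have $g(p)\le2\sqrt p$ for all $p$, and $g(p)\le p(2+\ln(1/p))$ for $p\le1$. Therefore
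$$J(h,t)\le4\sqrt{ht},\qquad\text{and}\qquad J(h,t)\le h\big(2+\ln(t/h)\big)^2\ \text{ if }t\ge h.\tag{2}$$
The function $g$ is increasing and concave, and $J(h,t)=\int_0^1t\,g(h/(ts))\,ds$. Thus $J$ is increasing, jointly concave and homogeneous of degree one, and so it is superadditive.

**Lemma 2.6 (Learning).** *Fix a link system, a set $\mathcal K\subseteq\mathcal E$ defined by linear inequalities with $X^*\in\mathcal K$, and a matrix $H\succ0$, all independent of $S$. Suppose that*
$$\langle H,X\rangle\le h\quad\text{and}\quad\langle H^{-1},V(X)\rangle\le v\qquad\text{for all }X\in\mathcal K.$$
*Then from the advice we can compute, in polynomial time, a prediction $\hat x$ with*
$$\mathrm{err}\le\frac a{1000}+72\delta+9v+O\!\left(\frac{J(h,t)}\epsilon\right).$$

The proof uses three standard facts. For the first two, see [WPG+12]. Entropies are in nats.

- **(Q1)** Each $\alpha\in\mathbb R^N$ defines a coherent state on $N$ bosonic modes, in which mode $j$ has mean photon number $\alpha_j^2$. For each real symmetric matrix $M$ there is a measurement, independent of $\alpha$, whose outcome has mean $\alpha^\top M\alpha$ and variance $\|M\alpha\|^2$. (Count photons in an eigenbasis $(e_s)$ of $M$, and weight the counts by the eigenvalues. The counts are independent Poisson variables with means $\langle\alpha,e_s\rangle^2$.)
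- **(Q2)** A state on finitely many modes with mean photon numbers $p_j$ has von Neumann entropy at most $\sum_jg(p_j)$.
- **(Q3)** Let $\xi_1,\dots,\xi_n$ be independent bits, and let $\rho_\xi$ be a state depending on them. Let $Y_i$ be the outcome of a measurement of $\rho_\xi$, which may depend on $i$ but not on $\xi$. Then $\sum_iI(\xi_i;Y_i)$ is at most the entropy of $\mathbb E\rho_\xi$. This is Holevo's bound together with the superadditivity of mutual information over independent inputs [Nay99, KdW04].

*Proof of Lemma 2.6.* For $X\in\mathcal K$, define the nonnegative loss
$$\ell_i(X)=a_i-x_i^*\langle A_i,X\rangle+\langle A_iH^{-1}A_i,X\rangle .$$
Let $\hat X$ minimize $\sum_{i\in S}\ell_i(X)$ over $\mathcal K$. This SDP uses only revealed values. Output $\hat x_i=\mathrm{sign}\langle A_i,\hat X\rangle$.

Write $\xi_i=\mathbf 1[i\in S]$, $f_i=x_i^*\langle A_i,\hat X\rangle$, $v_i=\langle A_iH^{-1}A_i,\hat X\rangle$ and $\ell_i=\ell_i(\hat X)$. An error at $i$ implies $f_i\le0$. The hypothesis on $V$, and a comparison of $\hat X$ with $X^*$ using (1), give
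$$\sum_iv_i\le v,\qquad\sum_i\mathbb E[\xi_i\ell_i]\le\epsilon(9\delta+v).\tag{3}$$
We encode $\hat X$ in a state of low entropy. If $\hat X$ erred often outside $S$, this state would reveal too much about $S$.

*The encoding.* Number the variables so that $t_1\ge t_2\ge\cdots$. Write $H^{-1}=RR^\top$ with $R$ lower triangular, and let $M_i=R^\top A_iR$. Given $S$, draw $y\sim N(0,\hat X)$ and put $\psi=R^{-1}y$. Then
$$\psi^\top M_i\psi=y^\top A_iy,\qquad\|M_i\psi\|^2=y^\top A_iH^{-1}A_iy,\qquad\|\psi\|^2=y^\top Hy.$$
Let $p_j=\mathbb E\psi_j^2$, averaged over both $S$ and $y$. Then $\sum_jp_j\le h$.

Fix $\theta>0$, and let $N$ be the number of $j$ with $t_j\ge\theta$. If $a_i\ge\theta$, then $A_i$ is supported on the first $N$ coordinates. So is $M_i$, because $R$ is lower triangular. Let $\rho_\xi$ be the mixed state obtained by drawing $r=144000$ independent copies of $\psi$ given $S$, and preparing for each the coherent state of $(\psi_1,\dots,\psi_N)/\sqrt\theta$. By (Q2), the entropy of $\mathbb E\rho_\xi$ is at most
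$$r\sum_{j:\,t_j\ge\theta}g(p_j/\theta).\tag{4}$$

*The measurements.* For $i$ with $a_i\ge\theta$, apply (Q1) with $M=\theta M_i$ to each copy, average the outcomes, and multiply by $x_i^*$. Given $S$, the result has mean $f_i$. Since $\mathbb E(y_jy_k)^2\le3$, its variance is at most $(3a_i^2+\theta v_i)/r$. By Chebyshev's inequality, it deviates from $f_i$ by $a_i/4$ or more with probability at most $48/r+v_i/a_i$. Let $Y_i$ indicate that the result is at most $a_i/2$. Then
$$\mathbf 1[f_i\le0]-\frac{48}r-\frac{v_i}{a_i}\ \le\ \Pr[Y_i=1\mid S]\ \le\ \frac{4\ell_i}{a_i}+\frac{48}r,\tag{5}$$
where the upper bound uses $\mathbf 1[f_i<3a_i/4]\le4(a_i-f_i)/a_i$.

*The information bound.* Let $P$ be the law of $Y_i$, and let $P_1$ be its law given $\xi_i=1$. The variational formula for relative entropy gives
$$\frac{I(\xi_i;Y_i)}\epsilon\ge\mathrm{KL}(P_1\|P)\ge-\mathbb E_{P_1}Y_i-\ln\mathbb E_Pe^{-Y_i}\ge\tfrac12\Pr[Y_i=1]-\Pr[Y_i=1\mid\xi_i=1].$$
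Combining this with (5),
$$\Pr[f_i\le0]\le\frac{2I(\xi_i;Y_i)}\epsilon+\frac{8\,\mathbb E[\xi_i\ell_i]}{\epsilon a_i}+\frac{\mathbb Ev_i}{a_i}+\frac{144}r.$$
Sum over the $i$ with $a_i\ge\theta$, and bound the total information by (Q3) and (4). Then integrate over $\theta>0$. Index $i$ is present for $\theta\in(0,a_i]$, so (3) gives
$$\mathrm{err}\le\frac{2r}\epsilon\sum_jJ(p_j,t_j)+8(9\delta+v)+v+\frac a{1000}.$$
Finally, $\sum_jJ(p_j,t_j)\le J(h,t)$ by superadditivity and monotonicity. ∎

To keep $t$ bounded, we treat separately the clauses whose variables have very different degrees. Order the variables of a clause so that $d_i\ge d_j\ge d_k$. Call the clause *balanced* if $d_j\ge\epsilon^5d_i$ and $d_k\ge\epsilon^5d_j$.

**Lemma 2.7 (Unbalanced clauses).** *If the unbalanced clauses have weight at least $2\cdot10^5\delta$, then we can succeed.*

### 2.3 The Algorithm

Now let $E_i$ consist of the balanced clauses containing $i$. Let $\mathcal K=\{X\in\mathcal E:Q(X)\ge-2\delta\}$, which contains $I$ and, by (c), $X^*$. Consider the SDP
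$$\Phi=\max\left\{\operatorname{tr}Z:\ \begin{pmatrix}X&Z\\Z^\top&V(X')\end{pmatrix}\succeq0,\ \ X,X'\in\mathcal K\right\}.\tag{6}$$

> **Algorithm 1: MAX-E3-SAT with subset advice**
>
> 1. Run the procedures of Lemmas 2.5 and 2.7, skipping any whose SDP is infeasible.
> 2. Solve (6). If $\Phi\ge4\delta B$, round the solution as in Case 1 below.
> 3. Otherwise compute $H$ as in Case 2 below, predict with Lemma 2.6, and apply Lemma 2.4.
> 4. Return the best assignment found.

*Proof of Theorem 2.1.* First consider MAX-E3-SAT. By Lemma 2.7, we may assume that the unbalanced clauses have weight $O(\delta)$. Then $a\ge2$. Also $t_j\le\epsilon^{-10}d_j$, so $t\le3\epsilon^{-10}$.

**Case 1: $\Phi\ge4\delta B$.** Let $(X,X',Z)$ be optimal in (6), and write $V=V(X')$, with pseudoinverse $V^+$. Draw $\sigma\sim N(0,I)$ and $y\sim N(0,X')$ independently, and set
$$q=\sum_i\sigma_iA_iy,\qquad z=ZV^+q,\qquad u=\sigma+y+z.$$
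We have $\mathbb Eqq^\top=V$. Positivity of the block matrix gives $ZV^+V=Z$ and $ZV^+Z^\top\preceq X$. Hence $\mathbb E\,z^\top q=\Phi$ and $\mathbb Ezz^\top\preceq X$. Since $X-\mathbb Ezz^\top\in\mathcal E$, property (b) yields
$$Q(\mathbb Ezz^\top)\ge Q(X)-\delta\ge-3\delta.$$

Negating either $\sigma$ or $y$ negates $z$ and preserves the joint law. Therefore $\mathbb EL(u)=0$, $\mathbb Eu_i^2\le3$, and
$$\mathbb EQ(u)=Q(I)+Q(X')+Q(\mathbb Ezz^\top)\ge-5\delta.$$
By the same symmetry, the only terms that survive in $\mathbb ET(u)$ have one factor from each of $\sigma$, $y$ and $z$. Over the balanced clauses, these terms sum to $2\,\mathbb E\,z^\top q=2\Phi$. Each $|\mathbb E\sigma_iy_jz_k|$ is at most $1$, so the unbalanced clauses contribute $O(\delta)$ in absolute value. Thus
$$\mathbb EF(u/B)\ge\frac{8\delta B-O(\delta)}{B^3}-\frac{5\delta}{B^2}\ge2\gamma,$$
and we succeed by Lemma 2.3.

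**Case 2: $\Phi<4\delta B$.** For positive semidefinite $X$ and $V$, SDP duality for the fidelity [Wat18, Section 3.2] states that
$$2\max\left\{\operatorname{tr}Z:\begin{pmatrix}X&Z\\Z^\top&V\end{pmatrix}\succeq0\right\}=\inf_{H\succ0}\big(\langle H,X\rangle+\langle H^{-1},V\rangle\big).$$
With $V=V(X')$, the expression under the infimum is convex in $H$ and linear in $(X,X')$. Since $\mathcal K$ is compact and convex, Sion's minimax theorem shows that the convex function
$$\Psi(H)=\max_{X\in\mathcal K}\langle H,X\rangle+\max_{X'\in\mathcal K}\langle H^{-1},V(X')\rangle$$
has infimum $2\Phi<8\delta B$.

Adding $(\delta B/n)I$ to $H$ raises $\Psi$ by at most $\delta B$. Also $\operatorname{tr}H\le\Psi(H)$, because $I\in\mathcal K$. So by minimizing $\Psi$ over $\{H\succeq(\delta B/n)I,\ \operatorname{tr}H\le9\delta B\}$ with the ellipsoid method, we find $H_0$ with $\Psi(H_0)\le10\delta B$.

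Apply Lemma 2.6 with $H=10^6\delta B\,H_0$. Its hypotheses hold with
$$v=10^{-5},\qquad h=10^7\delta^2B^2=\Theta(c_0^2\,\epsilon/\Lambda^2).$$
For small $\epsilon$ we have $\ln(3\epsilon^{-10}/h)\le12\Lambda$, so (2) gives $J(h,t)=O(c_0^2\epsilon)$. Since $a\ge2$, a small enough $c_0$ makes $\mathrm{err}\le a/400$. We succeed by Lemma 2.4.

**Short clauses.** Let $\gamma'=\Omega(\gamma)$ be the gain just proved for MAX-E3-SAT. In a general instance, let $s$ be the weight of the clauses of length at most two. There are three possibilities.

- If $s\le\gamma'/4$, run Algorithm 1 on the other clauses. The gain is at least $(1-s)\gamma'-s\ge\gamma'/2$.
- If $s>\gamma'/4$ and $s(x^*)\ge s/4$, the algorithm of Fact 2.2 gains $\Omega(\gamma')$.
- Otherwise, a uniformly random assignment has expected value at least $\frac78(1-s)+\frac s2$. Since $\mathrm{val}(x^*)\le1-s+s(x^*)$, it gains at least $s/4>\gamma'/16$. ∎

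## 3 Hardness of MAX-3-SAT With Subset Advice

We now show that the exponent in Theorem 2.1 cannot be improved, under the following assumption.

**Conjecture 3.1 (Noisy 3-XOR; cf. [Ale03, ABW10]).** *There is a constant $\beta>0$ such that no randomized polynomial-time algorithm distinguishes the following two distributions with advantage bounded away from zero. Each consists of $\lceil n^{1+\beta}\rceil$ equations $u_iu_ju_k=b$, on independent uniformly random ordered triples of distinct indices in $[n]$.*

- *Planted: $u\in\{\pm1\}^n$ is uniform, and each $b$ equals $u_iu_ju_k$, negated independently with probability $\eta=n^{-\beta}$.*
- *Null: the right-hand sides are independent uniform signs.*

**Theorem 3.2 (Hardness of MAX-3-SAT with subset advice).** *Assume Conjecture 3.1. There is $\epsilon_0>0$ such that for every $\epsilon\in(0,\epsilon_0]$, no randomized polynomial-time algorithm has ratio $7/8+23\sqrt\epsilon$ given subset advice with parameter $\epsilon$. This holds even for unweighted MAX-E3-SAT instances that have a unique optimal assignment, of value $1-o(1)$.*

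Subset advice can simulate label advice with the same parameter [GMM25], so the theorem also holds for label advice.

### 3.1 The Hard Distribution

Set $\Delta=1/(500\epsilon)$, $\lambda=\Delta/n^2$ and $\kappa=2\lceil2/\beta\rceil+7$. We choose $\epsilon_0$ so that $\Delta$ is sufficiently large in terms of $\kappa$. "With high probability" means with probability $1-o(1)$ as $n\to\infty$.

Let $\Pi$ be a random multiset in which each ordered triple of distinct indices has an independent $\mathrm{Poisson}(\lambda)$ multiplicity. Choose $x\in\{\pm1\}^n$ uniformly. Give each triple $(i,j,k)$ the right-hand side $x_ix_jx_k$, negated independently with probability $\eta$.

Advice must refer to an *optimal* assignment, and $x$ may be improvable at variables of low degree. We therefore repeatedly delete any variable that lies in fewer than $\kappa$ equations, together with those equations. What remains is the *core*. Its variables and triples depend only on $\Pi$.

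Let $\phi$ be the formula obtained by replacing each core equation with the four clauses that forbid its violating assignments. An assignment satisfying a $(1+\tau)/2$ fraction of the core equations has value $7/8+\tau/8$ in $\phi$.

**Lemma 3.3 (The planted assignment is optimal).** *With high probability, the core has between $\Delta n/2$ and $2\Delta n$ equations, and the restriction of $x$ to the core is the unique optimum of $\phi$, with value $1-o(1)$.*

Next we describe the local consequences of the advice. Let $S\subseteq[n]$ be an advice set, independent of everything above. Starting from $S$, whenever a triple of $\Pi$ has exactly two entries in the current set, add the third. Call the final set $Z$. Let $\Gamma$ be the graph on $[n]\setminus Z$ that joins the two outside entries of every triple with exactly one entry in $Z$.

A triple that avoids $Z$ is *free* if its entries lie in three different components of $\Gamma$. Otherwise it is *degenerate*. Put $\ell=\lceil10\ln n\rceil$.

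**Lemma 3.4 (The advice does not percolate).** *Conditioned on $S$, $Z$ and the triples meeting $Z$, the triples avoiding $Z$ have independent $\mathrm{Poisson}(\lambda)$ multiplicities. Moreover, with high probability:*

- *(i) at most $n$ triples of $\Pi$ meet $Z$;*
- *(ii) every component of $\Gamma$ has at most $\ell$ vertices;*
- *(iii) at most $6\Delta\ell$ triples of $\Pi$ are degenerate.*

Both lemmas are proved in Appendix B.

### 3.2 The Reduction

Suppose that $\mathcal A$ has ratio $7/8+23\sqrt\epsilon$. We stop $\mathcal A$ at its polynomial time bound, so that it can be run on any input. The reduction chooses the values on $Z$ itself, and hides one secret bit in each component of $\Gamma$.

> **Algorithm 2: Distinguishing planted from null 3-XOR**
>
> 1. Sample $S$ and $\Pi$, and compute $Z$ and $\Gamma$. Reject if any of (i)–(iii) fails. Discard the free triples. Call the smallest vertex of each component its *root*, and choose $\rho\in\{\pm1\}^n$ uniformly.
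> 2. Give each triple $(i,j,k)$ meeting $Z$ the right-hand side $\rho_i\rho_j\rho_k$, negated independently with probability $\eta$.
> 3. Draw $M\sim\mathrm{Poisson}\big(\lambda\ell^3n(n-1)(n-2)\big)$, and reject if the input has fewer than $M$ equations. Among the first $M$ input equations, consider those whose three indices are all roots. Keep such an equation with probability $|K_1||K_2||K_3|/\ell^3$, where $K_1,K_2,K_3$ are the components of its indices. If it is kept and has right-hand side $b$, add a uniformly random $(i,j,k)\in K_1\times K_2\times K_3$ with right-hand side $b\rho_i\rho_j\rho_k$.
> 4. For every choice of right-hand sides for the degenerate triples, form $\phi$ and run $\mathcal A$. As advice, give it the values $\rho_i$ for the core variables $i\in S$.
> 5. Accept if some run returns an assignment of value greater than $7/8+1/\sqrt\Delta$.

*Proof of Theorem 3.2.* Step 4 makes at most $2^{6\Delta\ell}=n^{O(1/\epsilon)}$ calls, so the running time is polynomial. Since $\mathbb EM=O(n\log^3n)$, Steps 1 and 3 reject with probability $o(1)$. The statements about distributions below hold up to this error in total variation.

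Among the first $M$ input equations, the ordered triples have independent $\mathrm{Poisson}(\lambda\ell^3)$ multiplicities. By Poisson thinning, Step 3 gives each free triple an independent $\mathrm{Poisson}(\lambda)$ multiplicity. By Lemma 3.4, this is the conditional law of the triples that were discarded. So the new pair $(S,\Pi)$ has the original law. In particular, $S$ and $\Pi$ are independent.

**Planted case.** Let $u$ be the secret, and define
$$x_i=\begin{cases}\rho_i&i\in Z,\\ \rho_i\,u_{\mathrm{root}(i)}&i\notin Z.\end{cases}$$
A triple meeting $Z$ either lies inside $Z$, or has two entries outside $Z$ that belong to the same component. Either way $x_ix_jx_k=\rho_i\rho_j\rho_k$. So Step 2 produces equations satisfied by $x$, up to independent noise of rate $\eta$. The same holds for Step 3, where the noise is inherited from the input. For the degenerate triples, imagine drawing fresh noise of rate $\eta$. The resulting right-hand sides are among those tried in Step 4, and we consider that run.

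Because $\rho$ is uniform, $x$ is uniform and independent of $S$, $\Pi$ and the noise. Hence $(\phi,x)$ has the distribution of Section 3.1 and is independent of $S$. Since $\rho_i=x_i$ on $S$, the algorithm receives correctly distributed subset advice for $x$.

By Lemma 3.3, its output has expected value at least $7/8+23\sqrt\epsilon-o(1)$. Values are at most $1$, and $1/\sqrt\Delta=\sqrt{500\epsilon}<22.4\sqrt\epsilon$. So for large $n$, Algorithm 2 accepts with probability at least $\sqrt\epsilon/2$.

**Null case.** Given $S$ and $\Pi$, the free equations have independent uniform right-hand sides. With high probability the core has between $\Delta n/2$ and $2\Delta n$ equations, since this event depends only on $\Pi$.

For a fixed assignment, consider the number of free core equations it satisfies minus the number it violates. By Hoeffding's inequality, this exceeds $2n\sqrt\Delta$ with probability at most $e^{-n}$. So with high probability it is at most $2n\sqrt\Delta$ for all $2^n$ assignments. There are at most $2n$ other equations. Thus, in every run of Step 4, every assignment has value at most
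$$\frac78+\frac18\cdot\frac{2n\sqrt\Delta+2n}{\Delta n/2}\le\frac78+\frac1{\sqrt\Delta}.$$
Algorithm 2 therefore accepts with probability $o(1)$.

The distinguishing advantage is at least $\sqrt\epsilon/2-o(1)$, which contradicts Conjecture 3.1. ∎

## 4 Discussion

Under Conjecture 3.1, the best polynomial-time ratio for MAX-3-SAT with subset advice is $7/8+\epsilon^{1/2+o(1)}$ as $\epsilon\to0$. A factor $O(\log^4(1/\epsilon))$ separates our two bounds on the gain. We have not optimized constants, and our guarantee exceeds that of [AGR25] only for sufficiently small $\epsilon$.

Our hard instances are nearly satisfiable, and we do not know whether fully satisfiable instances allow a larger gain. It is also open whether the $O(\sqrt\epsilon)$ bound follows from a worst-case assumption. For label advice, Theorem 3.2 applies but Theorem 2.1 does not, and we expect the optimal gain to be closer to $\epsilon$.

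## References

- [Aar07] S. Aaronson. The learnability of quantum states. *Proc. R. Soc. A*, 2007.
- [ABW10] B. Applebaum, B. Barak, A. Wigderson. Public-key cryptography from different assumptions. *STOC*, 2010.
- [ACG+25] A. Aamand, J. Y. Chen, S. Gollapudi, S. Silwal, H. Wu. Improved approximations for hard graph problems using predictions. *ICML*, 2025.
- [AGR25] I. Attias, X. Gao, L. Reyzin. Learning-augmented algorithms for Boolean satisfiability. arXiv:2505.06146.
- [AL14] J. M. Arrazola, N. Lütkenhaus. Quantum fingerprinting with coherent states and a constant mean number of photons. *Phys. Rev. A*, 2014.
- [Ale03] M. Alekhnovich. More on average case vs approximation complexity. *FOCS*, 2003.
- [BMO+15] B. Barak, A. Moitra, R. O'Donnell, et al. Beating the random assignment on constraint satisfaction problems of bounded degree. *APPROX*, 2015.
- [CdG+24] V. Cohen-Addad, T. d'Orsi, A. Gupta, E. Lee, D. Panigrahi. Max-Cut with ε-accurate predictions. arXiv:2402.18263.
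- [CW04] M. Charikar, A. Wirth. Maximizing quadratic programs: extending Grothendieck's inequality. *FOCS*, 2004.
- [DPV+26] Y. Dong, P. Peng, A. Vakilian, S. Velusamy, X. Xu. Learning-augmented streaming algorithms for approximating Boolean Max-CSPs. arXiv:2610.19460.
- [Fei02] U. Feige. Relations between average case complexity and approximation complexity. *STOC*, 2002.
- [GMM25] S. Ghoshal, K. Makarychev, Y. Makarychev. Constraint satisfaction problems with advice. *SODA*, 2025. arXiv:2403.02212.
- [Hås01] J. Håstad. Some optimal inapproximability results. *J. ACM*, 2001.
- [KdW04] I. Kerenidis, R. de Wolf. Exponential lower bound for 2-query locally decodable codes via a quantum argument. *JCSS*, 2004.
- [KN08] S. Khot, A. Naor. Linear equations modulo 2 and the $L_1$ diameter of convex bodies. *SIAM J. Comput.*, 2008.
- [KZ97] H. Karloff, U. Zwick. A 7/8-approximation algorithm for MAX 3SAT? *FOCS*, 1997.
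- [MV22] M. Mitzenmacher, S. Vassilvitskii. Algorithms with predictions. *Commun. ACM*, 2022.
- [Nay99] A. Nayak. Optimal lower bounds for quantum automata and random access codes. *FOCS*, 1999.
- [Tre01] L. Trevisan. Non-approximability results for optimization problems on bounded degree instances. *STOC*, 2001.
- [Wat18] J. Watrous. *The Theory of Quantum Information*. Cambridge University Press, 2018.
- [WPG+12] C. Weedbrook, S. Pirandola, R. García-Patrón, et al. Gaussian quantum information. *Rev. Mod. Phys.*, 2012.
- [Zwi02] U. Zwick. Computer assisted proof of optimal approximability results. *SODA*, 2002.

## A Omitted Proofs From Section 2

**Proof of Lemma 2.3.** Gaussian hypercontractivity gives $\|u_i\|_p\le(p-1)\|u_i\|_2\le2p$ for $p\ge2$. Markov's inequality with $p=B/(2e)$ yields $\Pr[|u_i|>B]\le e^{-B/(2e)}\le\epsilon^4$.

Clipping changes a monomial only if one of its coordinates is clipped, and then by at most the monomial's absolute value. By Hölder's inequality, a monomial of degree at most three in $u/B$ has $L_2$ norm at most $1$. So by Cauchy–Schwarz, its expectation changes by at most $\sqrt3\,\epsilon^2$. The absolute values of the coefficients of $F$ sum to at most $7$, so the total change is at most $\epsilon$. Independent rounding preserves the expectation, since $F$ is multilinear. ∎

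**Proof of Lemma 2.5.** Any procedure with $\mathbb EF(x)=\Omega(\gamma)$ succeeds.

*(a)* Let $y_i=\pm1/4$ on the skewed variables, in the direction of the heavier literal, and let $y_i=0$ elsewhere. The coefficient of a skewed variable in $L$ has absolute value at least $d_i/2$, so $L(y)\ge D/8$. A clause with $b\le3$ skewed variables contains $\binom b2\le b$ skewed pairs and $\binom b3\le b/3$ skewed triples. Hence $|Q(y)|\le D/16$ and $|T(y)|\le D/192$, and so $F(y)\ge D/20$. Independent rounding of $y$ succeeds if $D>\delta$.

*(b)* Maximize $Q(X)$ over $\mathcal E$, and draw $u\sim N(0,X)$. Then $\mathbb EF(u/B)=Q(X)/B^2$. If $Q(X)>\delta$, we succeed by Lemma 2.3.

*(c)* If $F(x^*)<1-\delta$, then $\mathrm{val}(x^*)<1-\delta/8$, and a uniformly random assignment succeeds. So assume $F(x^*)\ge1-\delta$. Since $T(x^*)\le1$, we have $L(x^*)+Q(x^*)\ge-\delta$.

Suppose that $L(x^*)>\delta$. Then an SDP finds a vector $m$ and a matrix $X\in\mathcal E$ with
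$$X\succeq mm^\top,\qquad L(m)\ge\delta,\qquad L(m)+Q(X)\ge-\delta.$$
In particular $Q(X)\ge-2L(m)$. Draw $y\sim N(m,X-mm^\top)$. The cubic terms cancel in the combination
$$8\,\mathbb EF(y/B)+\mathbb EF(-2y/B)=\frac{6L(m)}B+\frac{12Q(X)}{B^2}\ge\frac{3\delta}B.$$
So Lemma 2.3 succeeds with $u=y$ or with $u=-2y$.

In the remaining case $L(x^*)\le\delta$, and hence $Q(x^*)\ge-2\delta$. By (b), also $T(x^*)=F(x^*)-L(x^*)-Q(x^*)\ge1-3\delta$. ∎

**Proof of Lemma 2.7.** One of the two inequalities that define a balanced clause fails on clauses of weight at least $10^5\delta$. In each case we build a link system with $a\ge10^5\delta$ and a prediction with $\mathrm{err}\le a/400$. Lemma 2.4 then applies.

*The heaviest variable is much heavier than the other two.* Put each such clause in $E_i$, where $i$ is its heaviest variable. Let $y_j=x_j^*\mathbf 1[j\in S]/\epsilon$, and predict $\hat x_i=\mathrm{sign}(y^\top A_iy)$.

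The mean of $y^\top A_iy$ is $\langle A_i,X^*\rangle$. Each product $y_jy_k$ has second moment $\epsilon^{-2}$, and products on disjoint pairs are independent. Hence
$$\mathrm{Var}(y^\top A_iy)\le\epsilon^{-2}\sum_{C\in E_i}w_C\sum_{j\in C\setminus\{i\}}d_j\le2\epsilon^3d_i^2.$$
An error at $i$ implies
$$a_i\le\big(a_i-x_i^*\langle A_i,X^*\rangle\big)+\big|y^\top A_iy-\langle A_i,X^*\rangle\big|,$$
and both terms on the right are always nonnegative. By (1), $\mathrm{err}\le9\delta+3\sqrt2\,\epsilon^{3/2}\le a/400$.

*The lightest variable is much lighter than the other two.* Put each such clause in $E_i$, where $i$ is its lightest variable. Then $t_j\le\epsilon^5d_j$, so $t\le3\epsilon^5$.

For $j\ne i$, let $w_{ij}$ be the weight of the clauses of $E_i$ that contain $j$. The sets $E_i$ are disjoint, so for $X\in\mathcal E$,
$$V(X)_{jj}\le\sum_{i\ne j}w_{ij}^2\le d_j^2.$$
Apply Lemma 2.6 with $\mathcal K=\mathcal E$ and $H=\mathrm{diag}(d_j/\epsilon)$, for which $h=3/\epsilon$ and $v=3\epsilon$. By (2), $J(h,t)\le12\epsilon^2$. Therefore $\mathrm{err}\le a/1000+72\delta+O(\epsilon)\le a/400$. ∎

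## B Omitted Proofs From Section 3

For a Poisson variable $N$ with mean $\mu$, we use the bounds $\Pr[N\ge s]\le(e\mu/s)^s$ and $\Pr[N\le\mu/2]\le e^{-\mu/8}$.

**Proof of Lemma 3.3.** Let $q=\lceil2/\beta\rceil$, so that $\kappa=2q+7$. Call an equation *noisy* if $x$ violates it. With high probability, $|\Pi|=(1+o(1))\Delta n$ and the following three properties hold.

1. *There are $o(n)$ noisy equations, and each variable lies in at most $q$ of them.* The number containing a given variable is Poisson with mean at most $3\Delta n^{-\beta}$. It exceeds $q$ with probability $O(n^{-2})$.

2. *For every nonempty $U$ with $|U|\le n/\Delta^3$, fewer than $2|U|$ triples have two or more entries in $U$.* For $|U|=s$, the mean number is at most $3\Delta s^2/n$. The failure probability is at most
$$\sum_{1\le s\le n/\Delta^3}\Big(\frac{en}s\Big)^s\Big(\frac{3e\Delta s}{2n}\Big)^{2s}\le\sum_{1\le s\le n/\Delta^3}\Big(\frac{46\Delta^2s}n\Big)^s=o(1).$$

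3. *For every $U$ with $|U|\ge n/\Delta^4$, at least $\Delta|U|/4$ triples have an odd number of entries in $U$.* For $|U|=\alpha n$, the fraction of all ordered triples with this property is $3\alpha(1-\alpha)^2+\alpha^3-o(1)\ge3\alpha/4-o(1)$. So the mean number is at least $\Delta|U|/2$, and $U$ fails with probability at most $e^{-\Delta|U|/16}$. There are at most $(e\Delta^4)^{|U|}$ sets of this size, so a union bound applies for large $\Delta$.

Fewer than $s_0=\lceil n/\Delta^4\rceil$ variables are deleted. Otherwise the first $s_0$ deleted variables would meet fewer than $\kappa s_0$ triples in total, contradicting property 3 when $\Delta\ge4\kappa$. So at most $\kappa n/\Delta^4\le n/(4\Delta^3)$ equations are deleted. This gives the size of the core and, with property 1, the value of $x$.

Now flip $x$ on a nonempty set $U$ of core variables. An equation changes status exactly when it has an odd number of entries in $U$.

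If $|U|\le n/\Delta^3$, then by property 2 at least $(\kappa-6)|U|>2q|U|$ core equations have exactly one entry in $U$. At most $q|U|$ noisy equations meet $U$. If $|U|>n/\Delta^3$, then by property 3 at least $n/(4\Delta^2)-n/(4\Delta^3)=\Omega(n)$ core equations change status, and only $o(n)$ are noisy. In both cases the flip breaks more equations than it repairs. ∎

**Proof of Lemma 3.4.** For a fixed set $A$, the event $Z=A$ is determined by $S$ and the triples meeting $A$. The triples avoiding $A$ are independent of these, which proves the first statement.

We next show that $|Z|\le3\epsilon n$ with high probability. We may condition on an $S$ with $|S|\le1.5\epsilon n$. If $|Z|>3\epsilon n$, let $U$ consist of the first $s=\lceil\epsilon n\rceil$ variables added to $S$. Then $S\cup U$ has size at most $3\epsilon n$ and contains at least $s$ triples of $\Pi$. For a fixed $U$, the mean number of such triples is at most $27\Delta\epsilon^3n$. A union bound over $U$ gives probability at most
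$$\Big(\frac e\epsilon\Big)^s\big(27e\Delta\epsilon^2\big)^s=\Big(\frac{27e^2}{500}\Big)^s=o(1).$$

*(i)* A fixed set of size at most $3\epsilon n$ meets at most $9\epsilon\Delta n=0.018n$ triples in expectation. The probability that some such set meets $n$ or more triples is at most $2^n(0.018e)^n=o(1)$.

*(ii)* The event $Z=A$ depends only on $S$ and the triples with at least two entries in $A$. Given this event, with $|A|\le3\epsilon n$, the edges of $\Gamma$ are independent. Each is present with probability at most $6|A|\lambda<1/(2n)$. So $\Gamma$ is dominated by the subcritical random graph $G(n,1/(2n))$, whose components all have at most $10\ln n$ vertices with high probability.

*(iii)* Given (ii), at most $3n^2\ell$ ordered triples are degenerate. By the first statement, the number of these in $\Pi$ is conditionally Poisson with mean at most $3\Delta\ell$. It exceeds $6\Delta\ell$ with probability $o(1)$, by Chebyshev's inequality. ∎
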